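# A Short Proof of Second-Order Accuracy of the Leapfrog Scheme for Unconstrained Parabolic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Liu and Xiao discretized the optimality system of the distributed heat control problem on the unit square by a leapfrog scheme closed with backward Euler steps. For a state and an adjoint state of class $C^{4,3}$, they showed that the scheme is uniquely solvable and second-order accurate in the discrete $L^2(L^\infty)$ norm, with no restriction on the step sizes. A short, self-contained proof of this theorem is given under the same assumptions. Reversing time in the adjoint state turns the coupled scheme into one complex equation. A single $L^2$ identity then shows that the frequency bands of the error are bounded by a geometric series. The proof needs no discrete Sobolev embedding theorem and no bound on mixed space-time derivatives.

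*Keywords:* Parabolic optimal control, Leapfrog scheme, Finite difference, Error estimate

## 1. Introduction

In optimal control of parabolic equations, the state is prescribed at the initial time and the adjoint state at the final time. When all time levels are solved for together, difference formulas that are unstable for time marching can become reliable. The leapfrog formula is a basic example.

Let $\Omega=(0,1)^2$, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$, and fix $\gamma>0$. Given real data $f,g,y_0$, the model problem is to minimize

$$J(y,u)=\tfrac12\|y-g\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_{L^2(Q)}^2 \tag{1.1}$$

under the constraint

$$-\partial_ty+\Delta y=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0. \tag{1.2}$$

The optimal control is $u=p/\gamma$, where $(y,p)$ solves the optimality system

$$\begin{cases}-\partial_ty+\Delta y-p/\gamma=f\ \text{ in }Q,& y=0\text{ on }\Sigma,\quad y(\cdot,0)=y_0,\\ \phantom{-}\partial_tp+\Delta p+y=g\ \text{ in }Q,& p=0\text{ on }\Sigma,\quad p(\cdot,T)=0.\end{cases} \tag{1.3}$$

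For ordinary differential equations, Axelsson and Verwer [1] showed that central differences followed by one backward Euler step give second-order accuracy; see [2] for the history of this method. Li, Liu and Xiao applied a leapfrog scheme to (1.3) and proved its stability in the $L^2$ norm [3]. In [4, Theorem 2.1] they obtained, for $y,p\in C^{4,3}(\overline Q)$, the error bound $O(\tau^2+h^2)$ in the stronger discrete $L^2(L^\infty)$ norm. As described in [4], companion papers treat semilinear problems under a periodicity assumption [5] and Robin boundary conditions by matrix analysis [6]. The proof in [4] is the only one known to us for the theorem considered here.

That proof carries out two energy estimates, one for each unknown, by testing with the discrete Laplacians of the errors. It combines them so that the coupling terms cancel, and then quotes a discrete Sobolev embedding theorem. To handle the Euler steps it also uses bounds on $\nabla\partial_t^2y$ and $\nabla\partial_t^2p$. These mixed derivatives are not among those listed in the definition of $C^{4,3}$, so their boundedness needs a separate justification.

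In this paper we prove the same theorem with fewer ingredients. The unknown $y(t)+\mathrm i\gamma^{-1/2}p(T-t)$ reduces the four difference equations to one, whose coupling term makes no contribution to the energy. We apply the plain $L^2$ energy identity to each frequency band of the error. In two dimensions, the damping on a band exactly offsets the cost of passing to the maximum norm, and only a geometric series remains. The tools are Taylor's formula, the Cauchy–Schwarz inequality and the discrete sine basis.

Several ideas come from earlier work. From [4] we keep the telescoping sum in time and the use of its boundary term to absorb the error of the Euler step. The telescoping is the summation-by-parts property of Kreiss and Scherer [7], used in the time variable in [8]. Continuous-time versions of the energy identity appear in [9, proof of Theorem 4.1] and [10, Lemma 2.1]. Viewing the state and adjoint state as one complex unknown is familiar in elliptic control; compare Benamou [11]. Summation over frequency bands is the classical device behind Bernstein's theorem on absolutely convergent Fourier series [12, Chapter VI].

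Section 2 contains the scheme, the theorem and its proof, followed by remarks. Section 3 concludes.

## 2. The leapfrog scheme and its error estimate

For integers $N\ge1$ and $M_1,M_2\ge2$, put $\tau=T/N$, $t_n=n\tau$, $h_l=1/M_l$ and $h=\max(h_1,h_2)$. A grid function is a complex function on the interior nodes $(ih_1,jh_2)$, extended by zero to the boundary nodes. We write

$$(a,b)=h_1h_2\sum_{i,j}a_{ij}\overline{b_{ij}},\qquad \|a\|=(a,a)^{1/2},\qquad \|a\|_\infty=\max_{i,j}|a_{ij}|,$$

so that $\|a\|\le\|a\|_\infty$. The five-point Laplacian is

$$(\Delta_ha)_{ij}=\frac{a_{i-1,j}-2a_{ij}+a_{i+1,j}}{h_1^2}+\frac{a_{i,j-1}-2a_{ij}+a_{i,j+1}}{h_2^2}.$$

The grid functions $s_k=2\sin(k_1\pi x_1)\sin(k_2\pi x_2)$, $1\le k_l<M_l$, form an orthonormal basis, and

$$-\Delta_hs_k=\lambda_ks_k,\qquad \lambda_k=\sum_{l=1}^2\frac4{h_l^2}\sin^2\frac{k_l\pi h_l}2\ \ge\ 4(k_1^2+k_2^2)\ \ge\ 8,$$

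because $\sin(\pi\theta/2)\ge\theta$ on $[0,1]$. For $m\ge1$, let $\Pi_m$ be the orthogonal projection onto the span of the $s_k$ with $8^m\le\lambda_k<8^{m+1}$. These projections commute with $\Delta_h$ and sum to the identity. The $m$th band has at most $8^{m+1}/4$ modes, and $|s_k|\le2$. The Cauchy–Schwarz inequality therefore gives

$$\|\Pi_ma\|_\infty^2\le8^{m+1}\|\Pi_ma\|^2. \tag{2.1}$$

For a function on $\overline Q$, the superscript $n$ denotes its values at the interior nodes at time $t_n$. The scheme of [4] sets $Y^0=y^0$ and $P^N=0$, and requires

$$\frac{Y^{n+1}-Y^{n-1}}{2\tau}-\Delta_hY^n+\frac{P^n}\gamma=-f^n,\qquad \frac{P^{n+1}-P^{n-1}}{2\tau}+\Delta_hP^n+Y^n=g^n \tag{2.2}$$

for $1\le n\le N-1$, together with

$$\frac{Y^N-Y^{N-1}}\tau-\Delta_hY^N+\frac{P^N}\gamma=-f^N,\qquad \frac{P^1-P^0}\tau+\Delta_hP^0+Y^0=g^0. \tag{2.3}$$

As in [4], a function belongs to $C^{4,3}(\overline Q)$ if its space derivatives up to order four and its time derivatives up to order three are bounded and continuous on $\overline Q$. Errors are measured in the norm

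$$\|v\|_{L^2_\tau(L^\infty_h)}=\Big(\tau\sum_{n=0}^N\|v^n\|_\infty^2\Big)^{1/2}.$$

**Theorem 2.1** (Li, Liu and Xiao [4]). *Let $\Omega=(0,1)^2$, and suppose that the solution of (1.3) satisfies $y,p\in C^{4,3}(\overline Q)$. Then, on every mesh as above, the linear system (2.2)–(2.3) is invertible, and the errors $e^n=Y^n-y^n$ and $\eta^n=P^n-p^n$ satisfy*

$$\Big(\|e\|_{L^2_\tau(L^\infty_h)}^2+\|\eta\|_{L^2_\tau(L^\infty_h)}^2\Big)^{1/2}\le C(\tau^2+h^2),$$

*where $C$ is independent of $\tau$, $h_1$ and $h_2$.*

**Proof.** Throughout, $C$ denotes constants independent of the mesh and of the band index $m$.

*Step 1: Reduction to one equation.* Put $\beta=\gamma^{-1/2}$ and

$$w(t)=y(t)+\mathrm i\beta p(T-t),\qquad W^n=Y^n+\mathrm i\beta P^{N-n},\qquad F(t)=-f(t)-\mathrm i\beta g(T-t).$$

For a sequence $v=(v^0,\dots,v^N)$ of grid functions and $1\le n\le N$, define

$$(Lv)^n=(Dv)^n-\Delta_hv^n-\mathrm i\beta v^{N-n},\qquad (Dv)^n=\begin{cases}(v^{n+1}-v^{n-1})/(2\tau),&n<N,\\ (v^N-v^{N-1})/\tau,&n=N.\end{cases}$$

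Comparing real and imaginary parts shows that the differential equations in (1.3) and the scheme (2.2)–(2.3) are, respectively,

$$\partial_tw(t)-\Delta w(t)-\mathrm i\beta w(T-t)=F(t)\qquad\text{and}\qquad (LW)^n=F^n\quad(1\le n\le N), \tag{2.4}$$

with $W^0=w^0$. The error $z^n=W^n-w^n=e^n+\mathrm i\beta\eta^{N-n}$ thus has $z^0=0$. It suffices to prove invertibility and $\|z\|_{L^2_\tau(L^\infty_h)}\le C(\tau^2+h^2)$.

*Step 2: The energy identity.* Let

$$\langle q,v\rangle=\tau\sum_{n=1}^{N-1}(q^n,v^n)+\frac\tau2(q^N,v^N),\qquad \|v\|_\tau^2=\langle v,v\rangle,$$

and suppose that $v^0=0$. Telescoping gives

$$2\operatorname{Re}\langle Dv,v\rangle=\operatorname{Re}(v^N,v^{N-1})+\operatorname{Re}(v^N-v^{N-1},v^N)=\|v^N\|^2.$$

The coupling term contributes $-\mathrm i\beta\tau\sum_{n=1}^{N-1}(v^{N-n},v^n)$ to $\langle Lv,v\rangle$. The sum is real, since the substitution $n\mapsto N-n$ turns it into its conjugate. Hence

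$$\operatorname{Re}\langle Lv,v\rangle=\tfrac12\|v^N\|^2+\langle-\Delta_hv,v\rangle. \tag{2.5}$$

As $-\Delta_h$ is positive definite, $Lv=0$ forces $v=0$. The square system (2.2)–(2.3) is therefore invertible.

*Step 3: The truncation error.* By (2.4),

$$(Lz)^n=(\partial_tw)^n-(Dw)^n+\Delta_hw^n-(\Delta w)^n.$$

Let $\phi=(\partial_t^2w)^N$. Since $\partial_t^3w$ and $\partial_{x_l}^4w$ are bounded, Taylor's formula yields

$$(Lz)^n=\rho^n\quad(n<N),\qquad (Lz)^N=\rho^N+\frac\tau2\phi,\qquad \max_{1\le n\le N}\|\rho^n\|_\infty\le C(\tau^2+h^2). \tag{2.6}$$

To bound $\Pi_m\phi$, compare $\phi$ with the grid function

$$\psi=\frac{w(T)-2w(T-\delta)+w(T-2\delta)}{\delta^2},\qquad \delta=2^{-m}T.$$

The bound on $\partial_t^3w$ gives $\|\phi-\psi\|\le C\delta$. Since $w$ vanishes on the lateral boundary and $\partial_{x_l}^2w$ is bounded, we have $\|\Delta_hw(t)\|\le C$ for all $t$, so $\|\Delta_h\psi\|\le C\delta^{-2}$. Thus

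$$\|\Pi_m\phi\|\le\|\phi-\psi\|+8^{-m}\|\Delta_h\psi\|\le C\,2^{-m}. \tag{2.7}$$

*Step 4: Summation over the bands.* Take $v=\Pi_mz$ in (2.5). Since $Lv=\Pi_mLz$, (2.6) gives

$$\begin{aligned}\tfrac12\|v^N\|^2+8^m\|v\|_\tau^2&\le\|\rho\|_\tau\|v\|_\tau+\frac{\tau^2}4\|\Pi_m\phi\|\,\|v^N\|\\ &\le\tfrac12\Big(8^{-m}\|\rho\|_\tau^2+8^m\|v\|_\tau^2+\frac{\tau^4}{16}\|\Pi_m\phi\|^2+\|v^N\|^2\Big).\end{aligned}$$

Moving the terms in $v$ to the left and using (2.6) and (2.7), we find

$$8^m\|\Pi_mz\|_\tau^2\le8^{-m}\|\rho\|_\tau^2+\frac{\tau^4}{16}\|\Pi_m\phi\|^2\le C\,4^{-m}(\tau^2+h^2)^2. \tag{2.8}$$

By (2.1) and $z^0=0$, we also have $\|\Pi_mz\|_{L^2_\tau(L^\infty_h)}^2\le16\cdot8^m\|\Pi_mz\|_\tau^2$. Therefore

$$\|z\|_{L^2_\tau(L^\infty_h)}\le\sum_{m\ge1}\|\Pi_mz\|_{L^2_\tau(L^\infty_h)}\le C(\tau^2+h^2)\sum_{m\ge1}2^{-m}=C(\tau^2+h^2).\qquad\square$$

**Remark 2.1.** The constant depends only on $T$, $\gamma$ and the maxima of the pure derivatives $\partial_t^3$, $\partial_{x_l}^2$ and $\partial_{x_l}^4$ of $y$ and $p$. The steps $\tau,h_1,h_2$ need not be small or related to one another. The base $8$ is chosen to balance the two terms in (2.7).

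**Remark 2.2.** The same proof gives the extensions noted in [4, Remark 2.3], for $C^{4,3}$ solutions on $(0,1)^d$ with the $(2d+1)$-point Laplacian. All eigenvalues are still at least $8$, because $4M^2\sin^2(\pi/(2M))\ge8$ for $M\ge2$. Hence (2.8) holds unchanged, and summing it gives second-order accuracy in the discrete $L^2(Q)$ norm for every $d$. The factor in (2.1) becomes $8^{(m+1)d/2}$, so the final series becomes $\sum_m2^{m(3d-10)/4}$. It converges for $d\le3$, which proves the $L^2(L^\infty)$ estimate for $d=1$ and $d=3$.

**Remark 2.3.** The proof in [4] passes through a bound on the discrete Laplacians of the errors, which is not part of the theorem and is not needed above. It can also be read off from (2.5). Taking $v=(-\Delta_h)^{1/2}z$ gives

$$\|\Delta_hz\|_\tau^2\le\|\rho\|_\tau^2+\frac{\tau^4}{16}(-\Delta_h\phi,\phi).$$

If $\nabla\partial_t^2w(T)$ is bounded, as is used in [4], the last inner product is bounded uniformly in $h$, and [4, (2.30)] follows.

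## 3. Conclusions

After time reversal of the adjoint state, the leapfrog discretization of (1.3) is a single discrete heat equation with a skew-adjoint coupling term. One identity, (2.5), gives its invertibility and, for $C^{4,3}$ solutions on the unit square, the second-order $L^2(L^\infty)$ estimate of Li, Liu and Xiao. The argument also covers the unit interval and the unit cube. It relies on the uniformly bounded sine basis, and we make no claim for general domains.
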